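\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dn}{\mathbf{d}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Minimal Filter Order of Homogeneous Observers\\
for Linear MIMO Systems with Unknown Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear multi-input multi-output (MIMO) plant of order $n$ with bounded unknown inputs is considered. An observer, whose state consists of the state estimate and $p$ filter states, is called homogeneous if its error dynamics are autonomous, asymptotically stable and symmetric with respect to a linear dilation. Such an observer is shown to exist if and only if the plant is strongly observable, but the filter cannot be dropped in general. The least $p$ over all such observers, including nonlinear and discontinuous ones, is characterized by linear algebra. It is found in closed form when the outputs outnumber the unknown inputs by at most one, and for generic plants with more outputs than unknown inputs. Its largest value over strongly observable plants of order $n$ is exactly $\lfloor (n-1)(n-2)/6\rfloor$.
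\end{abstract}

\section{Introduction}

A linear plant is strongly observable if its output determines its state regardless of the unknown input \cite{Hautus}. When this input is bounded, the state can be recovered in finite time by high order sliding mode (HOSM) algorithms built from Levant's differentiator \cite{Levant03}. A cascade of a linear observer and a differentiator is used for this purpose in \cite{FLD}. An exact observer of the same order as the plant is obtained for all strongly observable plants in \cite{NTSR}.

The error system of the differentiator is homogeneous, i.e., it has a dilation symmetry. Such a symmetry turns local stability into global stability, and it gives exact scaling laws for transients and settling times \cite{Levant05,Polyakov}. The convergence results just mentioned do not provide this symmetry for the whole error system of a MIMO observer. For plants without unknown inputs, homogeneous MIMO observers are designed in \cite{LPEP,PZPE}.

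Ping, Zimenko, Polyakov and Efimov \cite{PZPE} define homogeneous observability by allowing the observer to have additional states. They use these states to attenuate noise, as in filtering differentiators \cite{LL}, and to reduce tuning to a linear matrix inequality (LMI). Their observer rejects a small unknown input under the condition
\begin{equation}\label{eq:old}
(\tilde n+1)G_{\dn}E=E,
\end{equation}
where $E$ is the matrix of the unknown input, $\tilde n$ is the observability index and $G_{\dn}$ generates their dilation \cite[Corollary 2]{PZPE}. This condition forces every unknown input to have the largest possible relative degree $\tilde n$. We ask the following question.

\emph{Which plants with unknown inputs are homogeneously observable, and how many additional states does homogeneity require?}

Since exact observation needs no additional states \cite{NTSR}, one might expect the filter to be optional. In fact it may have to be much larger than the plant.

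\medskip\noindent\textit{Contributions} (for observers in the sense of Definition \ref{def:obs}, and plants with $n$ states, $k$ independent outputs and $r\ge1$ independent unknown inputs):
\begin{itemize}
\item A homogeneous observer exists if and only if the plant is strongly observable. The least filter order $p^*$, over all observers and all linear dilations, is determined by finitely many rank tests.
\item Lower and upper bounds for $p^*$ are given in terms of two lists of integer invariants. They coincide for $k\le r+1$ and for generic plants with $k>r$. A generic plant with $k>r$ needs no filter if and only if $k\ge 2r$ or $n\le 3k-2r$.
\item The maximum of $p^*$ over strongly observable plants of order $n$ is $\lfloor (n-1)(n-2)/6\rfloor$.
\end{itemize}

The algebraic side of the problem is related, by duality, to input--output decoupling, and several ideas are borrowed from that theory. The integers $\rho_i$ below are a basis-free dual version of the essential orders \cite{CDDLM}. The formula for $k=r$ parallels known results on minimal dynamic decoupling \cite{HNW}. Spare integrators are used to lengthen input--output channels in work on Morgan's problem \cite{DLM,HL}, and the concatenation of integrator strings goes back to \cite{Heymann}. Dynamic extension is used to reach nonlinear observer forms in \cite{BYS}, and output injections that produce a regular relative degree are studied in \cite{CZD}. In those problems the structure to be achieved is prescribed. Here only a symmetry of a nonlinear inclusion is given, and the linear structure has to be deduced from it.

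Sections 2 and 3 contain the problem and the known results that are used. The main results are stated in Section 4 and illustrated in Section 5. The proofs are collected in the Appendix.

\medskip\noindent\textit{Notation}: $|\cdot|$ is the Euclidean norm; $\alpha_+=\max\{\alpha,0\}$; $\lfloor\alpha\rfloor$ is the floor of $\alpha$; $\lfloor e\rceil^{\alpha}=|e|^\alpha\operatorname{sign}e$, with $\lfloor 0\rceil^0=[-1,1]$; $\cP_m$ is the space of real polynomials in $\zeta$ of degree less than $m$, and $\cP_0=\{0\}$. For a vector polynomial $a=\sum_j a_j\zeta^j\neq0$, $\ord a$ and $\deg a$ are the least and the largest $j$ with $a_j\ne0$. The backward shift is $\tau a=(a-a_0)/\zeta$. A property is \emph{generic} if it holds outside a proper algebraic subset of the parameter space.

\section{Problem Statement}

The plant is
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu+Eq,\qquad y=Cx,
\end{equation}
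where $x\in\R^n$, $y\in\R^k$ and $u$ is known. The unknown input $q$ is measurable and takes values in $\cB=\{q\in\R^r:|q|\le\bar q\}$, where $\bar q>0$ is known. We assume that $\rank C=k$ and $\rank E=r\ge1$, and we write $K=\ker C$.

An observer is a differential inclusion
\begin{equation}\label{eq:obs}
\dot z\in\cF(t,z,y,u),\qquad z=\begin{pmatrix}z_1\\ z_2\end{pmatrix}\in\R^n\times\R^p,
\end{equation}
with nonempty values, which has a solution for every initial state and every trajectory of the plant. Differential equations and their Filippov regularizations are included. The vector $z_1$ estimates $x$, and all remaining states $z_2$ are counted as the \emph{filter}. The error is
\[
\varepsilon=z-Tx,\qquad T=\begin{pmatrix}I_n\\0\end{pmatrix}.
\]

\begin{definition}\label{def:obs}
The system \eqref{eq:obs} is a \emph{homogeneous observer with a filter of order $p$} if there is an upper semicontinuous map $\cG$ with nonempty compact convex values such that
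\begin{itemize}
\item for all $t,z,x,u$,
\begin{equation}\label{eq:G}
\cF(t,z,Cx,u)-T(Ax+Bu)-TE\cB=\cG(z-Tx);
\end{equation}
\item for some linear dilation $\dn$ and some $\nu\in\R$,
\begin{equation}\label{eq:hom}
\cG(\dn(s)\varepsilon)=e^{\nu s}\dn(s)\cG(\varepsilon)\quad\text{for all } s,\varepsilon;
\end{equation}
\item the error system $\dot\varepsilon\in\cG(\varepsilon)$ is globally uniformly asymptotically stable.
\end{itemize}
\end{definition}

This is \cite[Definition 1]{PZPE}, with the inclusion understood as the error dynamics themselves, as in the proof of \cite[Corollary 2]{PZPE}. Two weaker notions are examined in Section \ref{sec:rob}. The dilation may mix $z_1-x$ and $z_2$, and no relation between the dilation and $C$ is assumed.

The goal is to find the least $p$ for which a homogeneous observer exists. It is denoted by $p^*$, with $p^*=\infty$ if there is none.

\section{Generalized homogeneity and strong observability}

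\subsection{Linear dilations and weights}

A linear dilation in $\R^m$ is a group $\dn(s)=e^{sG_{\dn}}$ such that all eigenvalues of $G_{\dn}$ have positive real parts \cite{Polyakov}. Let $X_\omega$ be the real spectral subspace of $G_{\dn}$ for the eigenvalues with real part $\omega$. Then $\R^m=\bigoplus_{\omega>0}X_\omega$, and every $\dn$-invariant subspace is the direct sum of its intersections with the $X_\omega$. Vectors in $X_\omega$ are called \emph{pure of weight $\omega$}.

For $v\ne0$, let $\omega_-(v)$ and $\omega_+(v)$ be the least and the largest weight of a nonzero component of $v$. The Jordan form of $G_{\dn}$ gives
\begin{equation}\label{eq:weights}
\omega_\pm(v)=\lim_{s\to\pm\infty}s^{-1}\ln|\dn(s)v|.
\end{equation}

\begin{lemma}[\cite{Levant03,Levant05}]\label{lem:levant}
For any $m\ge1$ and $\ell\ge0$ there are $\gamma_1,\dots,\gamma_m>0$ such that the inclusion
\begin{equation}\label{eq:levant}
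\dot e_j=e_{j+1}-\gamma_j\lfloor e_1\rceil^{1-j/m}\quad(j<m),\qquad
\dot e_m\in-\gamma_m\lfloor e_1\rceil^0+[-\ell,\ell]
\end{equation}
is globally uniformly finite-time stable.
\end{lemma}

The inclusion \eqref{eq:levant} is homogeneous of degree $-1$ with the weights $m,m-1,\dots,1$.

\subsection{Strong observability}

The plant \eqref{eq:plant} is strongly observable if and only if \cite{Hautus}
\begin{equation}\label{eq:SO}
\rank\begin{pmatrix}\zeta I_n-A&-E\\ C&0\end{pmatrix}=n+r\quad\text{for all }\zeta\in\mathbb C.
\end{equation}
For such plants the canonical form of Morse reads as follows.

\begin{lemma}[\cite{Morse}]\label{lem:morse}
Condition \eqref{eq:SO} holds if and only if, for some $\hat A=A+EF+LC$, the space $\R^n$ has a basis made of $k$ strings $b,\hat Ab,\dots,\hat A^{l-1}b$ with $\hat A^lb=0$, such that $K$ is spanned by the non-terminal vectors of all strings and $\im E$ is spanned by the initial vectors of $r$ strings.
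\end{lemma}

These $r$ strings are called \emph{driven}, and their span is denoted by $V_{\rm d}$. The other $c=k-r$ strings are called \emph{free}, and their span is denoted by $V_{\rm f}$. The lengths $\eta_1\ge\dots\ge\eta_c$ of the free strings are invariants of the plant. We put $\eta_j=0$ for $j>c$.

\section{Minimal filtering homogeneous observer}

\subsection{Basic ideas}\label{sec:basic}

The design uses linear images of the state that behave as integrator chains, measured at one end and perturbed only at the other.

\begin{definition}
A \emph{chain of length $m$} is a row $\phi\in\cP_m^{1\times n}$ such that
\begin{equation}\label{eq:chain}
\phi Av=\zeta\,\phi v\quad\text{for all }v\in K,\qquad\text{and}\qquad \phi E\ \text{ does not depend on }\zeta.
\end{equation}
A family of chains $\phi_1,\dots,\phi_l$ is \emph{separating} if $\phi_1x=\dots=\phi_lx=0$ implies $x=0$ for $x\in\R^n$.
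\end{definition}

The chains of length $m$ form a linear space $\cC_m$, and $\cC_m\subset\cC_{m+1}$.

Suppose that $\phi_i\in\cC_{m_i}$, $i=1,\dots,l$, is a separating family with $\sum m_i=n+p$. Let $T_i\in\R^{m_i\times n}$ list the coefficients of $\phi_i$ from $\zeta^{m_i-1}$ down to $\zeta^0$, and let $J_i$ be the upper shift matrix of size $m_i$. By \eqref{eq:chain}, the first row of $T_i$ and the matrix $T_iA-J_iT_i$ vanish on $K$. Hence they equal $H_iC$ and $Y_iC$ for some $H_i,Y_i$. Moreover, only the last row of $T_iE$ can be nonzero. Consider the system
\begin{equation}\label{eq:bank}
\dot w_i\in J_iw_i+Y_iy+T_iBu-\Big(\gamma_{ij}\lfloor w_{i1}-H_iy\rceil^{1-j/m_i}\Big)_{j=1}^{m_i},\qquad i=1,\dots,l.
\end{equation}
Each error $w_i-T_ix$ satisfies \eqref{eq:levant} with $\ell=|\phi_iE|\bar q$. The joint error dynamics are autonomous and homogeneous of degree $-1$. With the gains of Lemma \ref{lem:levant}, they are globally uniformly finite-time stable.

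Since the family is separating, there is an invertible matrix $\Pi$ with $\Pi\operatorname{col}(T_1,\dots,T_l)=T$. In the coordinates $z=\Pi\operatorname{col}(w_1,\dots,w_l)$, the system \eqref{eq:bank} is a homogeneous observer with a filter of order $p$. The filter states are the discrepancies between redundant estimates.

The converse rests on a second symmetry. An observer cannot see a shift of the plant state along $K$, so the error dynamics respond to this shift linearly. Together with the dilation symmetry, this forces a separating family of chains to exist.

\subsection{Main results}

\begin{theorem}\label{thm:main}
For any $\bar q>0$ and $p\ge0$, a homogeneous observer with a filter of order $p$ exists if and only if there is a separating family of chains of total length $n+p$. In this case it can be taken in the finite-time convergent form \eqref{eq:bank}. Moreover, $p^*<\infty$ if and only if the plant is strongly observable.
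\end{theorem}

Thus $p^*$ does not depend on $\bar q$, and every order $p\ge p^*$ is possible. For fixed lengths, separation is a maximal rank condition on the linear space $\cC_{m_1}\times\dots\times\cC_{m_l}$. It holds either nowhere or generically. By Theorem \ref{thm:worst} below, only finitely many lists of lengths have to be tested.

Theorem \ref{thm:main} also removes the restriction \eqref{eq:old}, if minimality is not required. Regard all chains of a separating family as having a common length $m$, and treat $y$ as a known input. The vectors $T_ix$ then form a plant made of integrator chains of length $m$, perturbed only in their last equations. This plant satisfies \eqref{eq:old}. So the structural assumption of the LMI design in \cite{PZPE} can be met for every strongly observable plant.

To evaluate $p^*$, introduce the subspaces
\[
U_j=\{q\in\R^r:\ \phi Eq=0\text{ for all }\phi\in\cC_j\},\qquad \R^r=U_0\supset U_1\supset\cdots,
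\]
and two spaces of vector polynomials:
\begin{align*}
\cU&=\{a\in\R^r[\zeta]:\ a_j\in U_j\text{ for all }j\},\\
\cS&=\{a\in\R^r[\zeta]:\ C(\zeta I_n-A)^{-1}Ea(\zeta)\text{ is strictly proper}\}.
\end{align*}
Put $\chi(a)=\sum_jA^jEa_j$.

\begin{lemma}\label{lem:SU}
Let the plant be strongly observable. Then
\begin{itemize}
\item[1)] there is a matrix $\Psi\in\R^{r\times n}[\zeta]$ whose rows are chains and for which $\Psi E=I_r$; in particular, $\cU$ is finite-dimensional;
\item[2)] $\cS$ and $\cU$ are $\tau$-invariant, $\R^r\subset\cS\subset\cU$, and $\phi\chi(a)=(\phi E)a$ for every chain $\phi$ and every $a\in\cS$;
\item[3)] $\chi$ maps $\cS$ bijectively onto $V_{\rm d}$, so that $n=\dim\cS+\sum_j\eta_j$;
\item[4)] if $k=r$, then $\cS=\Psi\R^n$ for any $\Psi$ as in 1), and $U_j=\{a_j:a\in\cS\}$.
\end{itemize}
\end{lemma}

Choose a basis $g_1,\dots,g_r$ of $\R^r$ adapted to the flag $(U_j)$. Then
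\begin{equation}\label{eq:rho}
U_j=\spn\{g_i:\rho_i>j\},\qquad \cU=g_1\cP_{\rho_1}\oplus\dots\oplus g_r\cP_{\rho_r}
\end{equation}
for some integers $\rho_i\ge1$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the sizes of the Jordan blocks of the nilpotent operator $\tau$ on $\cU/\cS$, followed by zeros. By \eqref{eq:rho}, at most $r$ of them are nonzero.

The list $\lambda$ measures the integrators that the driven part lacks, and the list $\eta$ measures those that the free part can supply.

\begin{theorem}\label{thm:bounds}
For a strongly observable plant,
\begin{equation}\label{eq:bounds}
\max_{i\ge0}\ \sum_{j>i}(\lambda_j-\eta_j)\ \le\ p^*\ \le\ \sum_{j\ge1}(\lambda_j-\eta_j)_+ .
\end{equation}
\end{theorem}

If $k\le r+1$, then $\eta_j=0$ for $j\ge2$. Taking $i=0$ and $i=1$ in \eqref{eq:bounds} gives an exact formula.

\begin{corollary}\label{cor:exact}
For a strongly observable plant with $k\le r+1$,
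\[
p^*=(\lambda_1-\eta_1)_++\lambda_2+\dots+\lambda_r .
\]
In particular, $p^*=\dim\cU-n=\rho_1+\dots+\rho_r-n$ if $k=r$.
\end{corollary}

The next two theorems describe the worst case and the typical case.

\begin{theorem}\label{thm:worst}
Every strongly observable plant satisfies
\begin{equation}\label{eq:worst}
p^*\le\sum_{i=1}^{n-r}\big(\min\{r,i\}-1\big)\le\Big\lfloor\frac{(n-1)(n-2)}6\Big\rfloor .
\end{equation}
For all $n\ge r\ge1$, the first inequality is an equality for some plant with $k=r$. The second one is an equality for $r=\lfloor n/3\rfloor+1$.
\end{theorem}

In particular, a strongly observable plant needs no filter if $r=1$ or $n\le3$. The obstruction first appears with four states and two unknown inputs.

\begin{theorem}\label{thm:generic}
Let $n\ge k>r\ge1$. A generic triple $(A,C,E)$ is strongly observable and has
\begin{equation}\label{eq:generic}
p^*=\sum_{j=k-r+1}^{r}\Big\lfloor\frac{n-k-j}{k-r}\Big\rfloor_+ .
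\end{equation}
This number is zero if and only if $k\ge2r$ or $n\le3k-2r$.
\end{theorem}

For $k=r+1$ and $r=\lfloor n/3\rfloor$, formula \eqref{eq:generic} gives $n^2/6-O(n)$. So the quadratic growth is not confined to degenerate plants.

\subsection{Robustness of the lower bound}\label{sec:rob}

Definition \ref{def:obs} can be weakened in two natural ways. One may ask only that the error dynamics be contained in a stable homogeneous inclusion. One may also allow the estimate to use $y$ directly, as in reduced-order observers. Neither change removes the obstruction.

\begin{theorem}\label{thm:relaxed}
Let the plant be strongly observable and $k=r$.
\begin{itemize}
\item[1)] Let the equality in \eqref{eq:G} be replaced by the inclusion $\subset$. Then an observer with $p=0$ exists if and only if $p^*=0$. For every $r$ there is such a plant with $n=2r$ for which all these observers have $p\ge r-1$.
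\item[2)] Let $CE=0$. In Definition \ref{def:obs}, let $z\in\R^m$ and let $T\in\R^{m\times n}$ be any matrix with $MT+HC=I_n$ for some $M,H$, the estimate being $Mz+Hy$. Then $m\ge n+p^*$. For every $r$ there is such a plant with $n=5r$ and $p^*=5r(r-1)/2$.
\end{itemize}
\end{theorem}

\section{Examples}

Consider two triple integrators coupled through an unknown input:
\[
\begin{array}{llll}
\dot x_1=x_2,&\dot x_2=x_3,&\dot x_3=q_1,&\quad y_1=x_1,\\
\dot x_4=x_5,&\dot x_5=x_6-q_1,&\dot x_6=q_2,&\quad y_2=x_4.
\end{array}
\]
Here $\tilde n=3$ and $CAE\ne0$, so \eqref{eq:old} fails. The rows of the matrix $\Psi$ given by
\[
\Psi x=\begin{pmatrix}x_1\zeta^2+x_2\zeta+x_3\\ x_1\zeta^3+(x_2+x_4)\zeta^2+(x_3+x_5)\zeta+x_6\end{pmatrix}
\]
are separating chains, and $\Psi E=I_2$. By Lemma \ref{lem:SU}, the spaces $U_0,\dots,U_3$ have dimensions $2,2,2,1$. Hence $p^*=7-6=1$. With $e=w_1-y_1$ and $\bar e=w_4-y_1$, the observer \eqref{eq:bank} is
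\[
\begin{array}{ll}
\dot w_1=w_2-\gamma_1\lfloor e\rceil^{2/3},\qquad&\dot w_4=w_5-y_2-\gamma_4\lfloor\bar e\rceil^{3/4},\\
\dot w_2=w_3-\gamma_2\lfloor e\rceil^{1/3},&\dot w_5=w_6-\gamma_5\lfloor\bar e\rceil^{1/2},\\
\dot w_3\in-\gamma_3\lfloor e\rceil^{0},&\dot w_6=w_7-\gamma_6\lfloor\bar e\rceil^{1/4},\\
&\dot w_7\in-\gamma_7\lfloor\bar e\rceil^{0}.
\end{array}
\]
The estimate is $z_1=(w_1,w_2,w_3,w_5-w_2,w_6-w_3,w_7)^\top$, and the filter state is $z_2=w_4-w_1$. The variable $x_1$ is estimated twice, once with weight $3$ and once with weight $4$. No homogeneous observer of order six exists. Since $CE=0$, this remains true under either weakening in Theorem \ref{thm:relaxed}.

For a generic plant with $n=30$ and $r=10$, formula \eqref{eq:generic} shows how sensors replace filter states:
\[
\begin{array}{c|ccccccc}
k&11&12&13&14&15&16&\ge17\\\hline
p^*&117&44&21&10&5&2&0
\end{array}
\]
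The maximum over all strongly observable plants of order $30$ is $135$.

\section{Conclusions}

For linear plants with bounded unknown inputs, homogeneous observability in the sense of Definition \ref{def:obs} is equivalent to strong observability. The filter is essential for this equivalence, and up to $\lfloor(n-1)(n-2)/6\rfloor$ filter states are required. When the bounds \eqref{eq:bounds} differ, $p^*$ is given by the rank tests of Theorem \ref{thm:main}, but no closed formula is obtained here. The exact least order under the first weakening of Section \ref{sec:rob} remains open. Measurement noise has not been studied.

\section{Appendix}

\subsection{The proof of Lemma \ref{lem:SU}}

1) By \eqref{eq:SO} and the Smith form, the pencil in \eqref{eq:SO} has a polynomial left inverse. Write its last $r$ rows as $(-\Psi\ \ D)$. Then $\Psi(\zeta I_n-A)=DC$ and $\Psi E=I_r$. So the rows of $\Psi$ are chains, and $U_j=\{0\}$ for $j>\deg\Psi$.

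2) For $i\ge1$, the coefficient of $\zeta^{i-1}$ in the expansion of $C(\zeta I_n-A)^{-1}Ea$ at infinity is $C\chi(\tau^ia)$. Therefore
\begin{equation}\label{eq:S}
a\in\cS\iff\chi(\tau^ia)\in K\ \text{ for all }i\ge1.
\end{equation}
Hence $\cS$ is $\tau$-invariant and contains the constants. The space $\cU$ is $\tau$-invariant because the $U_j$ decrease. Next,
\begin{equation}\label{eq:horner}
\chi(a)=Ea_0+A\chi(\tau a).
\end{equation}
For $a\in\cS$, this gives $\phi\chi(a)=\phi Ea_0+\zeta\phi\chi(\tau a)$. Induction on the degree yields $\phi\chi(a)=(\phi E)a$. If $\phi\in\cC_j$, the left-hand side lies in $\cP_j$, so $\phi Ea_j=0$. Thus $\cS\subset\cU$.

3) Since $\Psi\chi(a)=a$, the map $\chi$ is injective on $\cS$. Define $f_j\in\cP_{\eta_j}^{1\times n}$ by sending the vectors of the $j$th free string to $1,\zeta,\dots,\zeta^{\eta_j-1}$, and all other basis vectors to zero. Then $f_jE=0$, and $f_jAv=f_j\hat Av=\zeta f_jv$ for $v\in K$. So
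\begin{equation}\label{eq:f}
f_j\in\cC_{\eta_j},\qquad f_jE=0,\qquad \textstyle\bigcap_j\ker f_j=V_{\rm d}.
\end{equation}
By 2), $\chi(\cS)\subset V_{\rm d}$.

Conversely, $\chi(\cS)$ contains $\im E$. If $a\in\cS$ and $v=\chi(a)\in K$, then $\zeta a+Fv\in\cS$ by \eqref{eq:S}, and $\chi(\zeta a+Fv)=\hat Av$. Hence $\chi(\cS)$ contains all driven strings.

4) For $k=r$ we have $V_{\rm d}=\R^n$, so $\Psi\R^n=\Psi\chi(\cS)=\cS$. Let a row $N$ annihilate $\{a_j:a\in\cS\}$. By $\tau$-invariance, $Na_i=0$ for all $i\ge j$ and $a\in\cS$. Then $N\Psi\in\cC_j$, so $N=N\Psi E$ annihilates $U_j$. This proves $U_j\subset\{a_j:a\in\cS\}$. The reverse inclusion follows from $\cS\subset\cU$.

\subsection{The proof of Theorem \ref{thm:main}}

Sufficiency of a separating family was shown in Section \ref{sec:basic}. Necessity follows from the next lemma, which is stated for a general matrix $T$ in view of Theorem \ref{thm:relaxed}.

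\begin{lemma}\label{lem:structure}
Let the conditions of Definition \ref{def:obs} hold with $z\in\R^m$ and a matrix $T\in\R^{m\times n}$ such that $TE\ne0$. Then there are a linear isomorphism $\iota:\R^m\to\cP_{m_1}\times\dots\times\cP_{m_l}$ and chains $\phi_i\in\cC_{m_i}$ such that $\iota(Tx)=(\phi_1x,\dots,\phi_lx)$ for all $x$.
\end{lemma}

\noindent\textit{Proof.} a) \emph{The unknown input has a pure weight.} By \eqref{eq:G}, the bounded set $\cG(0)-\cG(0)$ contains $TE\cB$. By \eqref{eq:hom}, it is invariant under $e^{\nu s}\dn(s)$. Hence $e^{\nu s}\dn(s)TE$ is bounded for $s\in\R$. Formula \eqref{eq:weights} gives $\omega_+(v)\le-\nu\le\omega_-(v)$ for every nonzero $v\in\im TE$. So these vectors are pure of weight $-\nu$, and $\nu<0$. After dividing $G_{\dn}$ by $|\nu|$, we may assume that
\begin{equation}\label{eq:norm}
\nu=-1,\qquad \im TE\subset X_1.
\end{equation}

b) \emph{Translation symmetries.} Let $\mathcal R$ be the set of pairs $(v,w)\in\R^m\times\R^m$ such that
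\[
\cG(\varepsilon+\theta v)=\cG(\varepsilon)+\theta w\quad\text{for all }\varepsilon\in\R^m,\ \theta\in\R.
\]
It is a linear subspace. Since $\cG(0)$ is nonempty and bounded, $(0,w)\in\mathcal R$ implies $w=0$. Thus $\mathcal R$ is the graph of a linear map $\tilde A:\tilde K\to\R^m$ defined on a subspace $\tilde K\subset\R^m$.

The map $\tilde A$ is injective. Indeed, if $\tilde Av=0$, then the shift of any solution of the error system by $v$ is again a solution. Both converge to zero, so $v=0$.

For $v\in K$, replace $x$ by $x-\theta v$ in \eqref{eq:G}. The arguments of $\cF$ do not change, so $(Tv,TAv)\in\mathcal R$. That is,
\begin{equation}\label{eq:intertwine}
TK\subset\tilde K,\qquad \tilde ATv=TAv\quad\text{for }v\in K.
\end{equation}
If $(v,w)\in\mathcal R$, then by \eqref{eq:hom}
\[
\cG(\varepsilon+\theta\dn(s)v)=e^{-s}\dn(s)\cG(\dn(-s)\varepsilon+\theta v)=\cG(\varepsilon)+\theta e^{-s}\dn(s)w.
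\]
So $\tilde K$ is $\dn$-invariant, and $G_{\dn}\tilde A=\tilde A(G_{\dn}+I_m)$ on $\tilde K$. Hence $\tilde A$ maps $\tilde K\cap X_\omega$ into $X_{\omega+1}$.

c) \emph{A basis of strings.} Put $K_0=\R^m$ and $K_{j+1}=\{v\in\tilde K:\tilde Av\in K_j\}$. These subspaces are $\dn$-invariant and decreasing. The map $\tilde A^j$ is injective on $K_j$ and raises weights by $j$, so $K_j=\{0\}$ for large $j$. By the definition of $K_{j+2}$, the map $\tilde A$ induces an injection
\[
K_{j+1}/K_{j+2}\to K_j/K_{j+1}.
\]
Start with the last nonzero $K_j$ and choose a basis of pure vectors in it. Apply $\tilde A$ to these vectors and complete the images, by pure vectors, to a basis of $K_{j-1}$ modulo $K_j$. Continue down to $K_0/K_1$.

The result is a basis of $\R^m$ made of strings $b_i,\tilde Ab_i,\dots,\tilde A^{m_i-1}b_i$ of pure vectors, whose non-terminal vectors span $K_1=\tilde K$. Let $\iota$ send the $i$th string to $1,\zeta,\dots,\zeta^{m_i-1}$ in the $i$th factor. Then $\iota(\tilde Av)=\zeta\,\iota(v)$ on $\tilde K$. By \eqref{eq:intertwine}, the components $\phi_i$ of $\iota T$ satisfy the first condition in \eqref{eq:chain}.

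All weights are positive, so a basis vector of weight $1$ must be the initial vector of its string. Thus $\iota(X_1)$ consists of constants, and \eqref{eq:norm} gives the second condition in \eqref{eq:chain}. \hfill$\square$

\medskip
For $T=\operatorname{col}(I_n,0)$, the chains of Lemma \ref{lem:structure} are separating and have total length $n+p$.

It remains to prove the last claim of the theorem. If the plant is strongly observable, then the rows of $\Psi$ together with the $f_j$ form a separating family. This follows from \eqref{eq:f}, because $\Psi$ is injective on $V_{\rm d}=\chi(\cS)$.

Conversely, let a separating family exist. Suppose that $(\zeta_0I_n-A)x=Eq$ and $Cx=0$ for some complex $\zeta_0,x,q$. Then $(\zeta_0-\zeta)\phi_ix=\phi_iEq$ is constant in $\zeta$, which forces $\phi_ix=0$ for all $i$. Hence $x=0$ and $q=0$, so \eqref{eq:SO} holds.

\subsection{The proof of Theorem \ref{thm:bounds}}

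Two standard facts about a nilpotent operator $\tau$ on a finite-dimensional space are used.
\begin{itemize}
\item[(i)] The $j$th largest Jordan block of a restriction to an invariant subspace is no larger than the $j$th largest block on the whole space. Indeed, the number of blocks of size greater than $i$ is $\dim(\ker\tau\cap\im\tau^i)$.
\item[(ii)] A cyclic subspace of maximal dimension has an invariant complement.
\end{itemize}

1) \emph{The lower bound.} Let $\Phi=\operatorname{col}(\phi_1,\dots,\phi_l)$ be a separating family with lengths $m_i$ and total length $n+p$. It maps $\R^n$ injectively into $\cW=\cP_{m_1}\times\dots\times\cP_{m_l}$. The constant matrix $N=\Phi E$ is injective. Its $i$th row annihilates $U_j$ for $j\ge m_i$, so
\begin{equation}\label{eq:NU}
N\cU\subset\cW.
\end{equation}
Since $N$ commutes with $\tau$, it embeds $\cU/\cS$ into $\cW/N\cS$ as an invariant subspace. Let $\mu_1\ge\mu_2\ge\cdots$ be the Jordan block sizes of $\tau$ on $\cW/N\cS$, followed by zeros. By (i) and Lemma \ref{lem:SU},
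\begin{equation}\label{eq:mu}
\mu_j\ge\lambda_j,\qquad \sum_j\mu_j=n+p-\dim\cS=p+\sum_j\eta_j.
\end{equation}

Lemma \ref{lem:SU} also gives $\Phi V_{\rm d}=N\cS$. Therefore $\Phi$ embeds $V_{\rm f}$ into $\cW/N\cS$. For $v\in K$ we have $\Phi\hat Av=\zeta\Phi v+NFv$, and hence $\tau(\Phi\hat Av)=\Phi v$. So the image of a free string lies in the cyclic subspace generated by the image of its terminal vector.

The images of the first $\min\{i,c\}$ free strings thus lie in an invariant subspace with at most $i$ Jordan blocks. By (i), $\sum_{j\le i}\eta_j\le\sum_{j\le i}\mu_j$. Together with \eqref{eq:mu}, this yields
\[
p=\sum_j(\mu_j-\eta_j)\ge\sum_{j>i}(\mu_j-\eta_j)\ge\sum_{j>i}(\lambda_j-\eta_j).
\]

2) \emph{The upper bound.} The classes of the monomials $g_j\zeta^{\rho_j-1}$ generate $\cU/\cS$ under $\tau$. One of them generates a cyclic subspace of dimension $\lambda_1$. By (ii), the quotient by this subspace has the blocks $\lambda_2,\lambda_3,\dots$, and it is generated by the remaining classes. Repeating this argument, we can number the $g_j$ so that the monomials $g_j\zeta^i$ with $\rho_j-\lambda_j\le i<\rho_j$ form a basis of $\cU$ modulo $\cS$. In particular, $\lambda_j\le\rho_j$. Since $\cS\subset\cU$,
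\begin{equation}\label{eq:indep}
\text{the monomials } g_j\zeta^i,\quad j\le r,\ \ i\ge\rho_j-\lambda_j,\quad\text{are independent modulo }\cS.
\end{equation}

Let $g_j^*$ be the rows of the dual basis. The row $g_j^*$ annihilates $U_{\rho_j}$, whose annihilator is $\{\phi E:\phi\in\cC_{\rho_j}\}$. Hence there is $\phi_j\in\cC_{\rho_j}$ with $\phi_jE=g_j^*$. Put $f_j=0$ for $j>c$. For a parameter $\theta>0$, define
\[
\begin{array}{lll}
\tilde\phi_j=\phi_j+\theta\zeta^{m_j-\eta_j}f_j,\quad& m_j=\rho_j+(\eta_j-\lambda_j)_+,\quad& j\le r,\\[1mm]
\tilde\phi_j=\theta f_j,& m_j=\eta_j,& r<j\le c.
\end{array}
\]
For $j\le r$ we have $m_j-\eta_j\ge\rho_j-\lambda_j\ge0$. By \eqref{eq:f}, $\tilde\phi_j\in\cC_{m_j}$ for all $j$.

Consider two linear maps from $V_{\rm f}$ to $(\R^r[\zeta]/\cS)\times\prod_{r<j\le c}\cP_{\eta_j}$:
\[
\Theta_0v=\Big(\sum_{j\le r}g_j\phi_jv+\cS,\ 0\Big),\qquad
\Theta_1v=\Big(\sum_{j\le r}g_j\zeta^{m_j-\eta_j}f_jv+\cS,\ (f_jv)_{j>r}\Big).
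\]
The map $\Theta_1$ is injective by \eqref{eq:indep} and \eqref{eq:f}. Fix $\theta$ so large that $\Theta_0+\theta\Theta_1$ is injective as well.

Suppose that all $\tilde\phi_j$ vanish at $x=\chi(a)+v$, where $a\in\cS$ and $v\in V_{\rm f}$. We have $f_j\chi(a)=0$ and $\sum_{j\le r}g_j\tilde\phi_j\chi(a)=a\in\cS$. Hence $(\Theta_0+\theta\Theta_1)v=0$. It follows that $v=0$ and then $a=0$. So the family is separating, and
\[
p^*\le\sum_jm_j-n=\sum_j\lambda_j-\sum_j\eta_j+\sum_j(\eta_j-\lambda_j)_+=\sum_j(\lambda_j-\eta_j)_+.
\]

\subsection{The proof of Theorem \ref{thm:worst}}\label{sec:worst}

1) \emph{Reduction to $k=r$.} Let $k>r$. In Lemma \ref{lem:morse}, let $b$ be the terminal vector of a driven string and $b'$ the initial vector of a free string. Define $A'=A$ on $K$, $A'b=b'-EFb$, and $A'v=-EFv$ for every other terminal vector $v$. Let $C'$ have full row rank and the kernel $K+\R b$.

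For the matrix $A'+EF$, the two strings merge into one driven string. By Lemma \ref{lem:morse}, the triple $(A',C',E)$ is strongly observable, and it has $k-1$ outputs. Each of its chains is a chain of $(A,C,E)$. By Theorem \ref{thm:main}, this step does not decrease $p^*$. After repeating it, we may assume that $k=r$.

2) \emph{The first inequality.} Let $j\ge1$ and $U_j\ne\{0\}$. By Lemma \ref{lem:SU}, the space $\cS$ has dimension $n$ and contains a polynomial of degree at least $j$. By $\tau$-invariance, it contains polynomials of each of the degrees $1,\dots,j-1$, besides all constants. So the surjection $\cS\to U_j$, $a\mapsto a_j$, has a kernel of dimension at least $r+j-1$. Thus $j\le n-r$ and
\begin{equation}\label{eq:Uj}
\dim U_j\le\min\{r,\ n-r-j+1\}.
\end{equation}
Summation over $j$ and Corollary \ref{cor:exact} give the first inequality in \eqref{eq:worst}.

3) \emph{Realization.} Every $n$-dimensional $\tau$-invariant space $\cS'$ with $\R^r\subset\cS'\subset\R^r[\zeta]$ is the space $\cS$ of a strongly observable plant with $k=r$. To see this, take $\cS'$ as the state space and put $K=\{v\in\cS':\zeta v\in\cS'\}$. Multiplication by $\zeta$ maps $K$ bijectively onto $\{a\in\cS':a_0=0\}$, so $\dim K=n-r$.

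Let $A$ be any linear extension of this map to $\cS'$, let $C:\cS'\to\R^r$ have the kernel $K$, and let $E$ be the inclusion of the constants. The components of the inclusion $\Psi:\cS'\to\R^r[\zeta]$ are separating chains, and $\Psi E=I_r$. The claim follows from Theorem \ref{thm:main} and part 4) of Lemma \ref{lem:SU}.

4) \emph{Sharpness.} Let $e_1,e_2,\dots$ run cyclically through the standard basis of $\R^r$. Put
\begin{equation}\label{eq:extremal}
a^*=\sum_{j=1}^{n-r}e_j\zeta^j,\qquad \cS_{n,r}=\R^r+\spn\{\tau^ia^*:0\le i<n-r\}.
\end{equation}
This space is $\tau$-invariant and has dimension $n$. For its realization, $U_j=\spn\{e_j,\dots,e_{n-r}\}$ when $1\le j\le n-r$. So \eqref{eq:Uj} is an equality for each of these $j$.

5) \emph{The second inequality.} For $2r\le n+1$, the sum in \eqref{eq:worst} equals
\begin{equation}\label{eq:value}
\tfrac12(r-1)(2n-3r)=\tfrac16(3r-3)(2n-3r).
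\end{equation}
The integers $3r-3$ and $2n-3r$ add up to $2n-3$, so their product is at most $(n-1)(n-2)$. For $2r>n+1$, the sum equals $\binom{n-r}2$. This is zero if $r=n$, and otherwise it does not exceed the sum with $r$ replaced by $n-r$.

Finally, let $r=t+1$ with $t=\lfloor n/3\rfloor$. For $n=3t$, $3t+1$ and $3t+2$, the value \eqref{eq:value} is $t(3t-3)/2$, $t(3t-1)/2$ and $t(3t+1)/2$, respectively. In each case it equals $\lfloor(n-1)(n-2)/6\rfloor$.

\subsection{The proof of Theorem \ref{thm:generic}}

Generically, the matrix $C_1$ formed by the first $r$ rows of $C$ has $\det C_1E\ne0$. Use the columns of $E$ and a basis of $\ker C_1$ as a basis of $\R^n$. After a change of the outputs, we get
\[
E=\begin{pmatrix}I_r\\0\end{pmatrix},\qquad C=\begin{pmatrix}I_r&0\\0&C_2\end{pmatrix},\qquad A=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix},
\]
where $C_2\in\R^{c\times h}$ and $h=n-r\ge c$. This reduction can be performed rationally in the entries, in a way that leaves the triples of this form unchanged. Hence it suffices to treat generic $A_{12},A_{22},C_2$.

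Let $O_j$ be the span of the rows of $C_2,C_2A_{22},\dots,C_2A_{22}^{j-1}$. Generically, $\dim O_j=\min\{cj,h\}$ for all $j$, and the rows of $A_{12}$ have the largest possible rank modulo each $O_j$. Indeed, these are finitely many maximal rank conditions. The first group holds for $c$ integrator strings whose lengths differ by at most one, and each of the other conditions can then be met by a choice of $A_{12}$.

The blocks $A_{11},A_{12},A_{21}$ can be cancelled by a term $EF+LC$. So the plant is strongly observable, its driven strings have length one, and $\cS=\R^r$. The $\eta_i$ are the observability indices of $(A_{22},C_2)$:
\[
\eta_i=\lfloor(h-i)/c\rfloor+1,\qquad i=1,\dots,c.
\]

Let $j\ge1$. A row $\phi=(N\ \ \phi')$ belongs to $\cC_j$ if and only if $N$ is constant and
\[
\phi'(\zeta)(\zeta I_h-A_{22})=NA_{12}+d(\zeta)C_2
\]
for a polynomial row $d$ of degree at most $j$. The remainder of the right division of $d(\zeta)C_2$ by $\zeta I_h-A_{22}$ is $\sum_id_iC_2A_{22}^i$. Hence, for a given $N$, such $\phi'$ and $d$ exist if and only if $NA_{12}\in O_{j+1}$. It follows that
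\[
\dim U_j=\min\{r,\ (h-c(j+1))_+\},\qquad j\ge1.
\]
Since $\cS=\R^r$, the Jordan blocks on $\cU/\cS$ have the sizes $\rho_i-1$. In decreasing order they are
\[
\lambda_i=\#\{j\ge1:\dim U_j\ge i\}=\big(\lfloor(h-i)/c\rfloor-1\big)_+=\lfloor(n-k-i)/c\rfloor_+,\qquad i\le r.
\]
Thus $\lambda_i\le\eta_i$ for $i\le c$. The upper bound in \eqref{eq:bounds} equals $\sum_{j>c}\lambda_j$, and so does the term $i=c$ of the lower bound. This proves \eqref{eq:generic}. The sum vanishes if and only if it is empty or its first term is zero, i.e., if $r\le c$ or $n\le k+2c$.

\subsection{The proof of Theorem \ref{thm:relaxed}}

1) If $p^*=0$, an observer with $p=0$ exists even in the sense of Definition \ref{def:obs}. For the other claims, consider any observer satisfying \eqref{eq:G} with $\subset$. Step a) of the proof of Lemma \ref{lem:structure} uses only this inclusion, so we may assume \eqref{eq:norm}.

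Take the zero trajectory of the plant and $z(0)=0$. By stability, $z\equiv0$. Hence $0\in\cF(t,0,0,0)$ for some $t$. Using this $t$ with $z=0$, $u=0$ and $x=-v$, we obtain $TAv\in\cG(Tv)$ for all $v\in K$. Applying this to multiples of $v$ and using \eqref{eq:hom}, we get
\[
\frac{e^{-s}\dn(s)TAv}{|\dn(s)Tv|}\in\cG\Big(\frac{\dn(s)Tv}{|\dn(s)Tv|}\Big),\qquad s\in\R,\quad v\in K\setminus\{0\}.
\]
The image of the unit sphere under $\cG$ is compact. It does not contain zero, since the error system has no nonzero equilibria. So the norm of the left-hand side stays between two positive constants, and \eqref{eq:weights} gives $\omega_\pm(TAv)=\omega_\pm(Tv)+1$. By \eqref{eq:norm}, \eqref{eq:S}, \eqref{eq:horner} and induction on the degree,
\begin{equation}\label{eq:orddeg}
\omega_-(T\chi(a))=1+\ord a,\qquad \omega_+(T\chi(a))=1+\deg a,\qquad a\in\cS\setminus\{0\}.
\end{equation}

If $p=0$, then $T\chi:\cS\to\R^n$ is bijective. By \eqref{eq:orddeg}, the preimage of a pure vector is a monomial. Thus $\cS$ is spanned by monomials. Part 4) of Lemma \ref{lem:SU} gives $\cS=\cU$, so $p^*=0$.

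Now take the plant that realizes the space $\cS_{2r,r}$ in \eqref{eq:extremal}, and let $p$ be arbitrary. By \eqref{eq:norm}, $\dim X_1\ge r$. The subspace $\{a\in\cS:a_0=0\}$ has dimension $r$, and $a\mapsto a_1$ maps it onto $U_1=\R^r$. So all its nonzero elements have $\ord a=1$, and \eqref{eq:orddeg} gives $\dim X_2\ge r$. Finally, $\cS$ contains polynomials of the degrees $2,\dots,r$, so the spaces $X_3,\dots,X_{r+1}$ are nonzero. Therefore $2r+p\ge3r-1$.

2) Since $CE=0$, we have $MTE=E$, so $TE$ is injective. Lemma \ref{lem:structure} gives chains of total length $m$ for which $N=\operatorname{col}(\phi_iE)$ is injective. The inclusion \eqref{eq:NU} holds for any family of chains. Hence $m\ge\dim\cU=n+p^*$.

For the last claim, use step 3) of Section \ref{sec:worst} to realize the $\tau$-invariant space $\R^r+\zeta\cS_{4r,r}$, which has dimension $5r$. Its subspace $K$ contains the constants, so $CE=0$. In the passage from $\cS_{4r,r}$ to this space, both $\dim\cS$ and $\dim\cU$ increase by $r$. So $p^*$ does not change, and \eqref{eq:value} with $n=4r$ gives $p^*=5r(r-1)/2$.

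\end{document}
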